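\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Non-Enlargeable Monotone Vector Fields in Hadamard Manifolds and a Sharp Quarter-Pinching Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which everywhere defined maximal monotone vector fields on a Hadamard manifold coincide with their enlargement. In Euclidean space these are the Killing fields, and on every other Hadamard manifold there are more. If the curvature is negative, strictly $1/4$-pinched and has bounded derivative, we prove that they are exactly the ruled fields: from each point issue rays, not confined to an open half-space of directions, along which the tangential component of the field is constant. The same holds on negatively pinched surfaces with bounded curvature derivative and on symmetric spaces of rank one. The constant $1/4$ is optimal. On every Hadamard manifold, the convex functions whose $\epsilon$-subdifferential equals their subdifferential are, up to constants, the nonnegative multiples of Busemann functions.
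\end{abstract}

\section{Introduction}

The enlargement of a monotone operator, due to Burachik, Iusem and Svaiter \cite{BIS}, is a standard way of allowing errors in algorithms for variational inequalities. Batista, Bento and Ferreira \cite{BBF} defined the enlargement $X^\epsilon$ of a monotone vector field $X$ on a Hadamard manifold and based an inexact proximal point method on it. Further methods of this kind appear in \cite{BBF2,BFP}. An example in \cite{BBF} shows that, for the gradient of a squared distance, $X^\epsilon(p)$ is at least as large as in the flat case.

We consider the opposite situation and ask when $X^\epsilon=X$, so that the enlargement tolerates no error at all. In linear spaces the answer is known. Burachik and Iusem \cite{BI} proved that a non-enlargeable maximal monotone operator on a reflexive space, whose domain has nonempty interior, is affine with skew-symmetric linear part, and conversely. Svaiter \cite{Sv} removed the condition on the domain, and nonreflexive spaces are treated in \cite{BBY}. Thus the everywhere defined non-enlargeable fields of $\mathbb R^n$ are its Killing fields. The linear theory can be derived from the convexity of the Fitzpatrick function, which is not available on a tangent bundle. We know of no previous study of the question on manifolds.

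Our purpose is to answer it in negative curvature and, for subdifferentials, on all Hadamard manifolds. We introduce \emph{ruled} vector fields and show that non-enlargeable fields are always ruled (Theorem~\ref{th:nec}). The converse is false in $\mathbb R^n$. Our main result is that it is true under strict $1/4$-pinching with bounded curvature derivative (Theorem~\ref{th:main}), and that it fails for every smaller pinching constant (Theorem~\ref{th:sharp}). In hyperbolic space $\mathbb H^n$, the non-enlargeable fields are those obtained by piecing together Killing fields on ideal simplices, and they include a copy of every everywhere defined maximal monotone operator of $\mathbb R^{n-1}$. The closest geometric precedents are the maximally stretched sets of optimal equivariant Lipschitz maps \cite{GK} and vector fields \cite{DGK} in constant curvature. Finally, Theorem~\ref{th:bus} characterizes Busemann functions by their $\epsilon$-subdifferential, which adds to the reasons for using them in place of affine functions; see, e.g., \cite{CK,GLLN}.

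Section~\ref{sec:not} fixes the notation. Section~\ref{sec:ne} contains the facts on non-enlargeable fields that need no further assumption on the curvature. Section~\ref{sec:neg} is devoted to the characterization in negative curvature and to its sharpness. Subdifferentials are studied in Section~\ref{sec:sub}, and Section~\ref{sec:fr} lists the cases left open.

\subsection{Notation and Terminology}\label{sec:not}

Throughout, $M$ is a Hadamard manifold of finite dimension $n\ge2$ with curvature tensor $R$; see \cite{BH,Sakai} for the geometry used below. We write $S_pM$ for the unit sphere of $T_pM$, $SM$ for the unit tangent bundle, $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$, $\mathbb B(p,r)$ for closed balls, and $d_z:=d(\cdot,z)$. For $\theta\in S_pM$ we put $\gamma_\theta(t):=\exp_pt\theta$. For all $p,q,z\in M$,
\begin{equation}\label{eq:cos}
\langle\exp_p^{-1}q,\exp_p^{-1}z\rangle+\langle\exp_q^{-1}p,\exp_q^{-1}z\rangle\ge d^2(p,q).
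\end{equation}
The \emph{Busemann function} of a unit speed ray $\gamma$ is $B(x):=\lim_{t\to\infty}(d(x,\gamma(t))-t)$. It is convex and $C^1$, $\|\grad B\|=1$, and the integral curves of $\grad B$ are geodesics. The Busemann functions of two rays at bounded distance differ by a constant.

A multivalued vector field $X$ is \emph{monotone} if $\langle u,\gamma'(s)\rangle\le\langle v,\gamma'(t)\rangle$ for every geodesic $\gamma$, all $s<t$, and all $u\in X(\gamma(s))$, $v\in X(\gamma(t))$. It is \emph{maximal} if its graph lies in no larger monotone graph. A smooth field $K$ is a \emph{Killing field} if $\langle K,\gamma'\rangle$ is constant along every geodesic. The \emph{enlargement} of \cite{BBF} is
\[
X^\epsilon(p):=\{u\in T_pM:\ \langle P_{pq}u-v,\exp_q^{-1}p\rangle\ge-\epsilon\ \text{ for all }q\in \dom X,\ v\in X(q)\}.
\]

\begin{proposition}\label{pr:basic}
Let $X$ be monotone with $\dom X=M$.
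\begin{itemize}
\item[i)] $X$ is maximal if and only if it is locally bounded and has closed graph and convex values. This is the case if $X=\partial f$ for a convex function $f:M\to\mathbb R$.
\item[ii)] If $X$ is maximal, $\lambda>0$ and $y\in M$, there is a unique point $q=:J_\lambda y$ with $\lambda^{-1}\exp_q^{-1}y\in X(q)$. The map $J_\lambda$ is nonexpansive.
\end{itemize}
\end{proposition}
\begin{proof}
For i) see \cite[Lemma 3.6, Theorems 3.7 and 5.1]{LLM}. For the existence and uniqueness of $q$ see \cite[Section 4]{LLM} or \cite[Lemma 3.1]{BBF}. If $q\ne\bar q$, $v\in X(q)$ and $\bar v\in X(\bar q)$, the convex function $t\mapsto d(\exp_qtv,\exp_{\bar q}t\bar v)$ has nonnegative derivative at $0$. Hence $J_\lambda$ is nonexpansive.
\end{proof}

\emph{From now on, $X$ denotes a maximal monotone vector field with $\dom X=M$.}

\section{Non-Enlargeable Monotone Vector Fields}\label{sec:ne}

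\begin{definition}
$X$ is \emph{non-enlargeable} if $X^\epsilon=X$ for all $\epsilon>0$, and \emph{enlargeable} otherwise.
\end{definition}

For $0<\tau<1$ we have $(1-\tau)X(p)+\tau X^\epsilon(p)\subset X^{\tau\epsilon}(p)$. Applying this to a vector outside $X(p)$ and its projection onto $X(p)$, we see that a single $\epsilon>0$ suffices in the definition. The inclusion also shows that whether $X^\epsilon(p)$ has interior points does not depend on $\epsilon>0$.

\begin{remark}
For a closed convex set $\Omega$ with normal cone $N_\Omega$, the method of \cite{BBF} chooses $p^{k+1}$ with
\[
2\lambda_k\exp^{-1}_{p^{k+1}}p^k\in(X^{\epsilon_k}+N_\Omega)(p^{k+1}).
\]
If $X$ is non-enlargeable, this is the exact method, however large the $\epsilon_k$ are. Conversely, let $u\in X^{\epsilon_k}(p)\setminus X(p)$, $\Omega=M$ and $p^k=\exp_p(u/(2\lambda_k))$. Then $p$ is an admissible iterate different from the exact one.
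\end{remark}

For $\theta\in SM$ and $t>0$ define
\[
h_t(\theta):=\min\{\langle v,\gamma_\theta'(t)\rangle:\ v\in X(\gamma_\theta(t))\},\qquad h(\theta):=\sup_{t>0}h_t(\theta)\in(-\infty,+\infty].
\]
These functions are lower semicontinuous on $SM$ by Proposition~\ref{pr:basic}. By monotonicity, $h_t$ is nondecreasing in $t$, and $h(\theta)=\lim_{t\to\infty}\langle v_t,\gamma_\theta'(t)\rangle$ for any choice of $v_t\in X(\gamma_\theta(t))$. The definition of $X^\epsilon$ reads
\begin{equation}\label{eq:enl}
u\in X^\epsilon(p)\iff t\big(h_t(\theta)-\langle u,\theta\rangle\big)\ge-\epsilon\quad\text{for all }t>0,\ \theta\in S_pM .
\end{equation}
In particular,
\begin{equation}\label{eq:inf}
\langle u,\theta\rangle\le h(\theta),\qquad u\in X^\epsilon(p),\ \theta\in S_pM .
\end{equation}

\begin{example}\label{ex:bus}
Let $K$ be a Killing field, $B$ a Busemann function and $c\ge0$. Then $X=K+c\grad B$ is non-enlargeable. Indeed, $h(\theta)\le\langle K(p),\theta\rangle+c$ on $S_pM$, while $h(\theta_0)=\langle K(p),\theta_0\rangle-c$ for $\theta_0=-\grad B(p)$. By \eqref{eq:inf}, any $u\in X^\epsilon(p)$ satisfies $\|u-K(p)\|\le c$ and $\langle u-K(p),\grad B(p)\rangle\ge c$. Hence $u=K(p)+c\grad B(p)$.
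\end{example}

\begin{definition}
A direction $\theta\in SM$ is \emph{neutral} if $\langle v,\gamma_\theta'(t)\rangle$ has the same value for all $t\ge0$ and $v\in X(\gamma_\theta(t))$. The field $X$ is \emph{ruled at} $p$ if $0$ belongs to the convex hull of the neutral directions in $S_pM$. It is \emph{ruled} if this holds at every point.
\end{definition}

The field $X$ is ruled at $p$ if and only if there are finitely many $\theta_i\in S_pM$ and $\alpha_i>0$ with
\begin{equation}\label{eq:ruled}
\sum_i\alpha_i=1,\qquad\sum_i\alpha_i\theta_i=0,\qquad\sum_i\alpha_ih(\theta_i)=0 .
\end{equation}
Necessity is clear. Conversely, \eqref{eq:inf} and \eqref{eq:ruled} force $\langle u,\theta_i\rangle=h(\theta_i)$ for all $u\in X(p)$, so each $\theta_i$ is neutral by monotonicity.

\begin{theorem}\label{th:nec}
Let $\epsilon>0$. Then $X$ is ruled at $p$ if and only if $X^\epsilon(p)$ has empty interior. Moreover, every non-enlargeable field is ruled.
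\end{theorem}
\begin{proof}
If \eqref{eq:ruled} holds, then by \eqref{eq:inf} the set $X^\epsilon(p)$ lies in the hyperplane $\langle\cdot,\theta_1\rangle=h(\theta_1)$.

Suppose that $X$ is not ruled at $p$, and take $u_0\in X(p)$. The function $g:=h-\langle u_0,\cdot\rangle$ is nonnegative and lower semicontinuous on $S_pM$. Its zero set $Z$ is compact, and $0$ is not in the convex hull of $Z$, by \eqref{eq:ruled}. Choose $w\in S_pM$ with $\langle w,\cdot\rangle<0$ on $Z$. On the compact hemisphere $\langle w,\cdot\rangle\ge0$ we have $g\ge2\delta$ for some $\delta>0$. Hence $u:=u_0+\delta w$ satisfies $h>\langle u,\cdot\rangle$ on all of $S_pM$.

The open sets $\{h_t>\langle u,\cdot\rangle\}$ increase with $t$ and cover $S_pM$, so one of them, say for $t=T$, is the whole sphere. By lower semicontinuity and compactness, $(p,u)$ has a relatively compact open neighborhood $U\subset TM$ such that $h_T(\theta)>\langle v,\theta\rangle$ for all $(q,v)\in U$ and $\theta\in S_qM$. The quantity $t(h_t(\theta)-\langle v,\theta\rangle)$ is then positive for $t\ge T$. For $t\le T$ it is at least $-T\operatorname{dist}(v,X(q))$, which is bounded below on $U$. By \eqref{eq:enl}, $U$ lies in the graph of some $X^{\bar\epsilon}$.

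Thus $X^{\bar\epsilon}(p)$, and therefore $X^\epsilon(p)$, has interior points. Also $X^{\bar\epsilon}\neq X$, because $U$ is not monotone: it contains $(p,u)$ and, for small $t>0$, the pair $(q,P_{pq}(u-tw))$ with $q=\gamma_w(t)$.
\end{proof}

\begin{remark}
In $\mathbb R^2$, the field $X(x)=(x_1,0)$ is ruled and enlargeable, since $X^\epsilon(x)=[x_1-2\sqrt\epsilon,x_1+2\sqrt\epsilon]\times\{0\}$.
\end{remark}

\section{Non-Enlargeable Vector Fields in Negative Curvature}\label{sec:neg}

Consider the following assumptions on $M$:
\begin{itemize}
\item[{\bf A1.}] The sectional curvatures lie in $[-b^2,-a^2]$, where $0<a\le b$;
\item[{\bf A2.}] $\nabla R$ is bounded;
\item[{\bf A3.}] $b<2a$, or $n=2$, or $\nabla R=0$.
\end{itemize}
They hold for the symmetric spaces of negative curvature, and for the universal covers of closed negatively curved manifolds that are strictly $1/4$-pinched or two-dimensional. Under {\bf A1}, Hessian comparison gives, at the points where $d_z\ge1$,
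\begin{equation}\label{eq:hess}
a\big(\|w\|^2-\langle\grad d_z,w\rangle^2\big)\le\Hess d_z(w,w)\le(b\coth b)\|w\|^2 .
\end{equation}
The next lemma is a version, for spheres, of the classical regularity of horospherical foliations due to Hopf \cite{Hopf} and Hirsch and Pugh \cite{HP}. We prove it in the form that we need.

\begin{lemma}\label{le:reg}
Assume {\bf A1}--{\bf A3}. There is $L\ge1$ with the following property. Let $z\in M$, $\zeta\in T_zM$ and $\ell(x):=\langle\grad d_x(z),\zeta\rangle$. Then, at all points where $d_z\ge1$,
\[
\|\nabla\Hess d_z\|\le L,\qquad\|\Hess\ell\|\le L\big(|\ell|+\|\grad\ell\|\big).
\]
\end{lemma}
\begin{proof}
We write $\lesssim$ for inequalities up to a factor depending only on $M$. For $\theta\in S_xM$ and $t>0$, let $\mathcal H(x,\theta,t)$ be the Hessian at $x$ of the distance to $\gamma_\theta(t)$. Let $(x,\theta,t)$ depend smoothly on a parameter $\tau$, with $t(0)\ge1$, and denote covariant derivatives at $\tau=0$ by dots. We claim that
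\begin{equation}\label{eq:lip}
\|\dot{\mathcal H}\|\lesssim\|\dot x\|+\|\dot\theta\|+|\dot t| .
\end{equation}
This implies the lemma. For the first estimate, move $x$ and take $\theta=-\grad d_z(x)$ and $t=d_z(x)$; then $\|\dot\theta\|+|\dot t|\lesssim\|\dot x\|$ by \eqref{eq:hess}. For the second, fix $x$ and move $z=\gamma_\theta(t)$ with velocity $\zeta$; then $\dot t=\ell(x)$, $\dot\theta=-\grad\ell(x)$ and $\dot{\mathcal H}=\Hess\ell(x)$.

To prove \eqref{eq:lip}, normalize its right-hand side to $1$. Choose orthonormal frames $E_1,\dots,E_n=\theta$ at $x(\tau)$ with $\|\dot E_i\|\le1$, and extend them by parallel transport along $\gamma_\theta(s)$. Let $\mathcal R(s)$ be the symmetric matrix of $R(\cdot,E_n)E_n$ in the frame $E_1,\dots,E_{n-1}$, and let the matrix $Y(s)$ solve
\[
Y''+\mathcal RY=0,\qquad Y(0)=I,\qquad Y(t)=0 .
\]
The form $\mathcal H$ has $\theta$ in its kernel, and its matrix on $\theta^\perp$ is $H=-Y'(0)$. Since $H$ is bounded by \eqref{eq:hess}, it suffices to bound $\dot H$. We have
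\[
(Y^T\dot Y'-Y'^T\dot Y)'=-Y^T\dot{\mathcal R}Y,\qquad\dot Y(0)=0,\qquad\dot Y(t)=-\dot t\,Y'(t),
\]
and integration gives
\[
\dot H=-\dot t\,Y'(t)^TY'(t)-\int_0^tY^T\dot{\mathcal R}\,Y\,ds .
\]
The norm $y$ of a normal Jacobi field satisfies $y''\ge a^2y$ where it is positive. Therefore $\|Y(s)\|\le\sinh a(t-s)/\sinh at\le e^{-as}$ and $\|Y'(t)\|\le a/\sinh at\le1$. It remains to bound $\int_0^t\|Y\|^2\|\dot{\mathcal R}\|\,ds$. Let $J$ be the variation field of the geodesics $\gamma_\theta$. It is a Jacobi field with $\|J(0)\|+\|J'(0)\|\le1$.

Suppose $b<2a$. From $\|J''\|\le b^2\|J\|$ we get $\|J\|\lesssim e^{bs}$. Since $\|(\dot E_i)'\|=\|R(E_n,J)E_i\|$, also $\|\dot E_i\|\lesssim e^{bs}$. By {\bf A2}, $\|\dot{\mathcal R}\|\lesssim e^{bs}$, and the integrand is $\lesssim e^{(b-2a)s}$.

Suppose $\nabla R=0$. Then $\mathcal R$ is independent of $s$, so $\|\dot{\mathcal R}\|\lesssim1$ and the integrand is $\lesssim e^{-2as}$.

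Suppose $n=2$. Then $\mathcal R$ is the Gauss curvature along $\gamma_\theta$. Hence $|\dot{\mathcal R}|\lesssim\|J\|\lesssim j$, where $j''+\mathcal Rj=0$ and $j(0)=j'(0)=1$. The Wronskian $j'Y-jY'$ equals $1+H$. On $[0,t]$ we have $j'Y\ge0$ and, by Hessian comparison, $-Y'\ge aY$. Thus $jY\lesssim1$, and the integrand is $\lesssim e^{-as}$.
\end{proof}

We can now prove the characterization. The idea is to join a vector of $X^\epsilon(p)\setminus X(p)$ to the graph of $X$ by a short resolvent step, and to observe this step from far along a neutral ray issuing from its midpoint.

\begin{theorem}\label{th:main}
Assume {\bf A1}--{\bf A3} and let $\epsilon>0$. The following are equivalent:
\begin{itemize}
\item[i)] $X$ is non-enlargeable;
\item[ii)] $X^\epsilon(p)$ has empty interior for every $p\in M$;
\item[iii)] $X$ is ruled.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:nec}, we only need to show that iii) implies i). Let $X$ be ruled and suppose that $u\in X^\epsilon(p)\setminus X(p)$. Let $D$ be a bound for $X$ on $\mathbb B(p,1)$. Below $\lambda\downarrow0$, and the constants in $O(\cdot)$ depend only on $M$, $p$, $u$ and $D$.

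\emph{Step 1: a short segment.} Define
\[
y:=\exp_p\lambda u,\quad q:=J_\lambda y,\quad v:=\lambda^{-1}\exp_q^{-1}y\in X(q),\quad w:=\lambda^{-1}\exp_p^{-1}q,\quad\bar w:=u-P_{qp}v .
\]
For $u_0\in X(p)$ we have $p=J_\lambda(\exp_p\lambda u_0)$. Since $J_\lambda$ is nonexpansive, $\|w\|\le\|u\|+D$. For $\xi,\eta\in T_pM$, let $F(\xi,\eta):=P_{xp}\exp_x^{-1}\exp_p\eta$, where $x=\exp_p\xi$. This map is smooth, with $F(0,\eta)=\eta$ and $F(\xi,0)=-\xi$. Hence $P_{qp}v=\lambda^{-1}F(\lambda w,\lambda u)=u-w+O(\lambda)$, that is,
\begin{equation}\label{eq:w}
\bar w=w+O(\lambda).
\end{equation}
We shall show that $w\to0$. Then $(q,v)\to(p,u)$, which contradicts the closedness of the graph of $X$.

Let $c(s):=\exp_ps\lambda w$ for $s\in[0,1]$, and extend $u,w,\bar w$ to parallel fields along $c$. The field $V(s):=u-s\bar w$ satisfies $V(0)=u$ and $V(1)=v$.

\emph{Step 2: a distant point.} Let $m:=c(1/2)$ and $u_m\in X(m)$. Since $X$ is ruled at $m$, there is a neutral $\theta\in S_mM$ with $\langle u_m-V(1/2),\theta\rangle\le0$. Choose $z$ on the ray $\gamma_\theta$ with $d(p,z)\ge\max\{2,\epsilon/\lambda^2\}$, take $\zeta\in X(z)$, and define $\ell$ as in Lemma~\ref{le:reg}. Monotonicity gives
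\[
\ell(x)+\langle\grad d_z(x),\xi\rangle\ge0,\qquad x\ne z,\ \xi\in X(x),
\]
and neutrality gives $\ell(m)=\langle u_m,\theta\rangle$. In particular, $\ell\ge-D$ on $\mathbb B(p,1)$, and $|\ell(m)|\le D$ for small $\lambda$. Put
\[
\psi(s):=\ell(c(s))+\langle\grad d_z(c(s)),V(s)\rangle .
\]
From $u\in X^\epsilon(p)$, the choice of $\theta$, and $v\in X(q)$ we obtain, respectively,
\begin{equation}\label{eq:three}
\psi(0)\ge-\epsilon/d(p,z)\ge-\lambda^2,\qquad\psi(1/2)\le0,\qquad\psi(1)\ge0 .
\end{equation}

\emph{Step 3: bounds for $\ell$.} We have no bound for $\zeta$, and use the lower bound for $\ell$ instead. Let $r:=1/(4L)$ and $N:=|\ell|+\|\grad\ell\|$. For small $\lambda$, the ball $\mathbb B(m,r)$ contains $c$ and lies in $\mathbb B(p,1)$. By Lemma~\ref{le:reg}, $|N'|\le2LN$ almost everywhere along unit speed geodesics in this ball. So $N\le e^{1/2}N(m)\le2N(m)$ there. Taylor's formula in the direction $-\grad\ell(m)$ yields
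\[
-D\le D-r\|\grad\ell(m)\|+r^2LN(m)\le D+\tfrac r4D-\tfrac{3r}4\|\grad\ell(m)\| .
\]
Hence $N(m)=O(1)$. It follows that $\grad\ell$ and $\Hess\ell$ are $O(1)$ along $c$.

\emph{Step 4: conclusion.} We have $c'=\lambda w$ and $V'=-\bar w$. By Step 3, Lemma~\ref{le:reg}, \eqref{eq:hess} and \eqref{eq:w}, uniformly on $[0,1]$,
\[
\psi'=-\langle\grad d_z,w\rangle+O(\lambda),\qquad\psi''=-2\lambda\Hess d_z(w,w)+O(\lambda^2).
\]
By \eqref{eq:three}, $\psi'\le2\lambda^2$ somewhere in $[0,1/2]$ and $\psi'\ge0$ somewhere in $[1/2,1]$. As $\psi''=O(\lambda)$, we get $\psi'=O(\lambda)$. Thus $\langle\grad d_z,w\rangle=O(\lambda)$ all along $c$. Again by \eqref{eq:three}, there is $s_0$ with
\[
\psi''(s_0)=4\big(\psi(0)-2\psi(1/2)+\psi(1)\big)\ge-4\lambda^2 .
\]
So $\Hess d_z(w,w)=O(\lambda)$ at $c(s_0)$. Now \eqref{eq:hess} gives $a\|w\|^2=O(\lambda)$, as required.
\end{proof}

\subsection{The Hyperbolic Space}

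We use the hyperboloid model $\mathbb H^n\subset\mathbb R^{n+1}$, with Lorentz form $[\cdot,\cdot]$. An \emph{ideal simplex} is the intersection of $\mathbb H^n$ with the convex cone spanned by two or more linearly independent future null vectors. Complete geodesics and ideal triangles are examples.

\begin{corollary}
A field $X$ on $\mathbb H^n$ is non-enlargeable if and only if every point lies in an ideal simplex $\Delta$ for which there is a Killing field $K$ with $K(x)\in X(x)$ for all $x\in\Delta$.
\end{corollary}
\begin{proof}
Given $\Delta$, $K$ and $p\in\Delta$, rescale the vectors spanning $\Delta$ to the form $p+\theta_i$ with $\theta_i\in S_p\mathbb H^n$. Then $0$ is a convex combination of the $\theta_i$. The rays $\gamma_{\theta_i}$ stay in $\Delta$, so $h(\theta_i)=\langle K(p),\theta_i\rangle$. Thus \eqref{eq:ruled} holds, and sufficiency follows from Theorem~\ref{th:main}.

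For necessity, consider the symmetric bilinear form $Q((p,u),(q,v)):=[u,q]+[v,p]$ on $(\mathbb R^{n+1})^2$. Two tangent vectors satisfy the monotonicity inequality exactly when $Q\le0$, with equality exactly when $Q=0$. Let $\Gamma$ be the closure of the set of positive multiples of points of the graph of $X$. Then $Q\le0$ on $\Gamma\times\Gamma$, and $Q$ vanishes on the diagonal. We use the following fact:
\begin{itemize}
\item[($*$)] if $(x,v)$ is a nonnegative combination of pairwise $Q$-orthogonal elements of $\Gamma$ and $x\in\mathbb H^n$, then $v\in X(x)$.
\end{itemize}
Indeed, $[v,x]=0$ and $Q((x,v),\cdot)\le0$ on $\Gamma$, so maximality applies.

Let $X$ be non-enlargeable, $u\in X(p)$ and $\omega_0:=(p,u)$. By Theorem~\ref{th:nec} and Carath\'eodory's theorem, \eqref{eq:ruled} holds with affinely independent $\theta_i$. Fix $i$, write $\gamma=\gamma_{\theta_i}$, and take $v_t\in X(\gamma(t))$. The pair $(\gamma(t),v_t)$ is $Q$-orthogonal to $\omega_0$, so ($*$) gives
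\[
\frac{\sinh(t-1)}{\sinh t}\,u+\frac{\sinh1}{\sinh t}\,v_t\in X(\gamma(1)),\qquad t>1 .
\]
Hence $(\gamma(t),v_t)/\sinh t$ is bounded as $t\to\infty$. It accumulates at some $\omega_i=(p+\theta_i,\eta_i)\in\Gamma$ with $Q(\omega_0,\omega_i)=0$.

Write $\bar\omega:=\sum_i\alpha_i\omega_i=(p,\bar\eta)$. Then $Q(\bar\omega,\bar\omega)=2[\bar\eta,p]=2Q(\omega_0,\bar\omega)=0$. Since every $Q(\omega_i,\omega_j)$ is nonpositive, all of them vanish. The vectors $p+\theta_i$ are linearly independent, so the assignment $p+\theta_i\mapsto\eta_i$ extends to a linear map of $\mathbb R^{n+1}$ that is skew for $[\cdot,\cdot]$. This map is a Killing field $K$. By ($*$), $K(x)\in X(x)$ on the ideal simplex spanned by the $p+\theta_i$, which contains $p$.
\end{proof}

\begin{example}
Let $T$ be any maximal monotone operator with domain $\mathbb R^{n-1}$. On the upper half-space, with metric $(|dx|^2+dy^2)/y^2$, put $X(x,y):=T(x)\times\{0\}$. Along a geodesic $\gamma=(x,y)$ the vector $e=x'/y^2$ is constant, and $\langle(v,0),\gamma'\rangle=v\cdot e$. So $X$ is monotone, and it is maximal by Proposition~\ref{pr:basic}. Both vertical directions are neutral. Therefore $X$ is non-enlargeable, even if $T$ is multivalued or strongly monotone.
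\end{example}

\subsection{Sharpness of the Pinching Constant}

\begin{theorem}\label{th:sharp}
For every $\delta\in(0,1/4)$ there is a three-dimensional Hadamard manifold, with bounded $\nabla R$ and sectional curvatures in $[-1,-1/4+\delta]$, which carries an everywhere defined maximal monotone vector field that is ruled and enlargeable.
\end{theorem}
\begin{proof}
\emph{Step 1: the manifold.} Let $(\mathbb H^2,g)$ be the upper half-plane, $o:=(0,1)$ and $r:=d_o$. Put
\[
C:=\cosh r=\frac{1+x^2+y^2}{2y},\qquad S:=\frac xy .
\]
Then $\arsinh S$ is the signed distance to the geodesic $x=0$, and $|S|\le C$. Moreover, $\Hess C=Cg$, $\Hess S=Sg$, and
\[
\|\grad C\|^2=C^2-1,\qquad\|\grad S\|^2=S^2+1,\qquad\langle\grad C,\grad S\rangle=CS .
\]
These identities show that $\log C$ and $\arctan S$ have bounded covariant derivatives of each positive order. For $0<\eta\le1/2$ let
\[
f:=C^{1/2}e^{\eta\arctan S},\qquad M:=(\mathbb H^2\times\mathbb R,\ g+f^2ds^2).
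\]
This warped product is complete and real analytic, and its slices $s=\text{const}$ are totally geodesic. Its curvature operator is diagonal, with sectional curvatures $-1$ and the negatives of the two eigenvalues of $f^{-1}\Hess f$. Uniformly on $\mathbb H^2$,
\[
f^{-1}\Hess f=\tfrac12g-\tfrac14C^{-2}\,dC\otimes dC+O(\eta).
\]
We fix $\eta$ so small that all sectional curvatures lie in $[-1,-1/4+\delta]$. The tensor $\nabla R$ is polynomial in the covariant derivatives of $\log f$ of orders one to three, so it is bounded. Along a geodesic $\gamma=(c,s)$ of $M$, the quantity $\sigma:=\langle\partial_s,\gamma'\rangle=f^2s'$ is constant, and in $\mathbb H^2$
\begin{equation}\label{eq:geo}
\nabla_{c'}c'=\sigma^2f^{-2}\grad\log f .
\end{equation}

\emph{Step 2: the field.} The field $K:=C\grad S-S\grad C$ is a Killing field of $\mathbb H^2$, with $dC(K)=S$ and $dS(K)=C$. Let $\phi$ be smooth and odd, with $0\le\phi'\le1$, $\phi=0$ on $[-1,1]$, and $\phi'(x)=1$ for $|x|\ge2$. The inversion $\iota$ in the unit circle is an isometry of $\mathbb H^2$ preserving $C$ and $S$. Define
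\[
W_+:=\phi(x)\partial_x,\qquad W:=W_++\iota_*W_+,\qquad X_k:=kK+W+2s\,\partial_s\quad(1\le k\le3).
\]
Let $X:=X_1$ where $S<0$, $X:=X_3$ where $S>0$, and $X:=\{X_k:1\le k\le3\}$ where $S=0$.

We have $\langle\nabla_eW_+,e\rangle=\phi'(x)\,(dx(e)/y)^2$ in $\mathbb H^2$. Hence $A(e):=\langle\nabla_eW,e\rangle\ge0$. Since $x\phi(x)\ge0$ and $|\phi(x)|\le|x|$,
\[
d\log f(W_+)=\frac{x\phi(x)}{2yC}+\frac{\eta\,\phi(x)}{y(1+S^2)}\ge-\frac\eta2 .
\]
By symmetry, $d\log f(W)\ge-1/2$. Also $d\log f(K)=S/(2C)+\eta C/(1+S^2)$, and $f^2\le e^{\pi\eta}C$. Consequently, along any geodesic of $M$,
\begin{equation}\label{eq:strain}
\frac d{dt}\langle X_k,\gamma'\rangle=A(c')+\big(d\log f(kK+W)+2\big)\frac{\sigma^2}{f^2}\ge A(c')+\frac{5\kappa\sigma^2}{1+S^2},\qquad\kappa:=\frac{\eta e^{-\pi\eta}}5 .
\end{equation}
By analyticity, $S\circ c$ either vanishes identically or has isolated zeros. At a zero, $\langle K,\gamma'\rangle=C\,(S\circ c)'$. If this number is $0$, the choice of $k$ does not affect $\langle X_k,\gamma'\rangle$ at that point. Otherwise $\langle X,\gamma'\rangle$ jumps upwards, and its values at the zero fill the gap. So $X$ is monotone. It is maximal by Proposition~\ref{pr:basic}.

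\emph{Step 3: $X$ is ruled.} Each slice is covered by the vertical lines with $|x|\ge1$, their images under $\iota$, and the two closed ideal triangles with vertices $0,\pm1,\infty$. On each of these lines $k$ is constant, and $W$ and $\partial_s$ are normal to the line, so both of its directions are neutral. On each triangle $W=0$, and one of $X_1,X_3$ is a selection of $X$. Hence the directions from any point of the triangle to its vertices satisfy $h(\theta_i)=k\langle K,\theta_i\rangle$ with a common $k$, which gives \eqref{eq:ruled}.

\emph{Step 4: $X$ is enlargeable.} Let $p:=(o,0)$ and $u_0:=2K(o)\in X(p)$. For a unit speed geodesic $\gamma$ from $p$ we have $|\sigma|\le1$. Put $\nu:=\langle K(o),\gamma'(0)\rangle$. The initial jump and \eqref{eq:strain} give, for $t>0$,
\[
h_t(\gamma'(0))-\langle u_0,\gamma'(0)\rangle\ge E(t):=|\nu|+\int_0^t\Big(A(c')+\frac{5\kappa\sigma^2}{1+S^2}\Big).
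\]
Let $T\in(1,\infty]$ be the first time at which $|S|=2$. Then $E(t)\ge|\nu|+\kappa\sigma^2t$ for $t\le T$. We claim that there is $\mu>0$, independent of $\gamma$, such that
\begin{equation}\label{eq:exit}
E(T)\ge\mu\quad\text{whenever }T<\infty .
\end{equation}
Granting this, $E(t)-\mu\sigma\ge0$ for $t\ge T$, while for $t\le T$
\[
t\big(E(t)-\mu\sigma\big)\ge\kappa(\sigma t)^2-\mu\sigma t\ge-\frac{\mu^2}{4\kappa}.
\]
By \eqref{eq:enl}, $u_0+\mu\partial_s\in X^{\mu^2/(4\kappa)}(p)$. This vector is not in $X(p)=[1,3]K(o)$, so $X$ is enlargeable.

\emph{Step 5: proof of \eqref{eq:exit}.} Suppose that $T<\infty$ and $E(T)\to0$ along a sequence of geodesics. Then $\nu\to0$, $\sigma^2T\to0$ and $\sigma\to0$. Passing to a subsequence, the geodesics converge to a ray in $\{x=0,\ s=0\}$. In particular $T\to\infty$.

Let $Z$ be the Killing field of rotations of $\mathbb H^2$ about $o$, so that $\|Z\|=\sinh r\le e^{\pi\eta}f^2$. By \eqref{eq:geo}, the derivative of $\langle Z,c'\rangle$ is $O(\sigma^2)$. Hence $\langle Z,c'\rangle=O(\sigma^2T)\to0$ uniformly on $[0,T]$. Also $\|c'\|^2=1-\sigma^2/f^2\to1$ uniformly. Thus $c'=\pm\grad r+o(1)$, uniformly at the times in $[0,T]$ when $r\ge1$. At time $2$ we have $r\to2$ and the sign is $+$. By continuity the sign remains $+$, and $r$ increases, on $[2,T]$.

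On $I:=[T-1/2,T]$ we therefore have $r\to\infty$ and $c'=\grad r+o(1)$ uniformly. Moreover $1\le|S|\le2$ on $I$, because $\arsinh2-\arsinh1>1/2$. Take a point of $c(I)$. Since $A$, $r$ and $S$ are invariant under $\iota$, we may assume that $x^2+y^2\ge1$. Then $C\le y(1+S^2)\le5y\le5|x|$. So eventually $|x|\ge2$, and
\[
A(c')\ge\Big(\frac{dx(c')}y\Big)^2=\Big(\frac x{\sinh r}\Big)^2+o(1)\ge\frac1{25}+o(1).
\]
Integrating over $I$ gives $E(T)\ge1/50+o(1)$, a contradiction.
\end{proof}

\section{Non-Enlargeable Subdifferentials}\label{sec:sub}

In this section $M$ is again an arbitrary Hadamard manifold, and $f:M\to\mathbb R$ is convex. Two enlargements of $\partial f$ are considered in \cite{BBF}, namely $\partial^\epsilon f:=(\partial f)^\epsilon$ and
\[
\partial_\epsilon f(p):=\{u\in T_pM:\ f(z)\ge f(p)+\langle u,\exp_p^{-1}z\rangle-\epsilon\ \text{ for all }z\in M\}.
\]
They satisfy $\partial f=\partial_0f\subset\partial_\epsilon f\subset\partial^\epsilon f$; see \cite[Proposition 4.1]{BBF}.

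\begin{theorem}\label{th:bus}
The following are equivalent:
\begin{itemize}
\item[i)] $\partial^\epsilon f=\partial f$ for all $\epsilon>0$;
\item[ii)] $\partial_\epsilon f=\partial f$ for all $\epsilon>0$;
\item[iii)] $f-cB$ is constant for some Busemann function $B$ and some $c\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
Example~\ref{ex:bus} shows that iii) implies i), and the inclusions above show that i) implies ii). Assume ii). Take $p\in M$ and $\lambda>0$, and put $q:=J_\lambda p$ and $u:=-\lambda^{-1}\exp_p^{-1}q$. The subgradient inequality for $\lambda^{-1}\exp_q^{-1}p\in\partial f(q)$, together with \eqref{eq:cos}, gives
\begin{equation}\label{eq:yos}
f(z)\ge f(q)+\lambda\|u\|^2+\langle u,\exp_p^{-1}z\rangle,\qquad z\in M .
\end{equation}
Thus $u\in\partial_\epsilon f(p)$ for large $\epsilon$, and so $u\in\partial f(p)$. For any $\bar u\in\partial f(p)$, the case $z=p$ of \eqref{eq:yos} and the subgradient inequality at $p$ yield
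\[
\lambda\|u\|^2\le f(p)-f(q)\le\lambda\langle\bar u,u\rangle .
\]
Hence $u$ is the element $u(p)$ of least norm in $\partial f(p)$, and it does not depend on $\lambda$. Taking $\bar u=u$, we obtain
\[
J_\lambda p=\exp_p(-\lambda u(p)),\qquad f(J_\lambda p)=f(p)-\lambda\|u(p)\|^2,\qquad\lambda>0 .
\]
For any $x\in M$ we also have $f(J_\lambda p)\ge f(x)-\|u(x)\|\,(d(x,p)+\lambda\|u(p)\|)$. Letting $\lambda\to\infty$ gives $\|u(p)\|\le\|u(x)\|$. So $\|u(\cdot)\|$ is a constant $c$, and $f$ is $c$-Lipschitz. If $c=0$, we are done.

For $c>0$ we finish as in the classical characterization of horofunctions \cite[Chapter II.8]{BH}. The unit speed rays $t\mapsto J_{t/c}p$ are at bounded distance from one another, by Proposition~\ref{pr:basic}. Their Busemann functions $B_p$ vanish at $p$ and differ by constants, so $B_x(p)=-B_p(x)$. Letting $t\to\infty$ in
\[
f(x)\le f(J_{t/c}p)+c\,d(x,J_{t/c}p)=f(p)+c\big(d(x,J_{t/c}p)-t\big),
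\]
we get $f(x)\le f(p)+cB_p(x)$. Exchanging $p$ and $x$ gives the reverse inequality.
\end{proof}

\begin{corollary}
Every non-enlargeable field on $M$ is a Killing field if and only if $M$ is flat.
\end{corollary}
\begin{proof}
The flat case is the theorem of \cite{BI} quoted in the introduction. Conversely, if all non-enlargeable fields are Killing, then so is the gradient of every Busemann function. Its covariant derivative is both symmetric and skew, so it is parallel. These gradients span each tangent space, and therefore $R=0$.
\end{proof}

\section{Final Remarks}\label{sec:fr}

Under {\bf A1}--{\bf A3} the enlargement obeys an alternative that fails in Euclidean space: either it adds nothing to the field, or it adds an open set of vectors at some point. Our results do not decide whether this persists on nonsymmetric manifolds with $b=2a$. We have also not characterized the non-enlargeable fields, other than subdifferentials, when {\bf A1}--{\bf A3} fail, nor treated fields whose domain is a proper subset of $M$. Symmetric spaces of higher rank, such as the positive definite matrices, are a natural next case.

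\begin{thebibliography}{99}

\bibitem{BBF} Batista, E.E.A., Bento, G.C., Ferreira, O.P.: Enlargement of monotone vector fields and an inexact proximal point method for variational inequalities in Hadamard manifolds. arXiv:1511.08301 (2015)

\bibitem{BBF2} Batista, E.E.A., Bento, G.C., Ferreira, O.P.: An extragradient-type algorithm for variational inequality on Hadamard manifolds. ESAIM Control Optim. Calc. Var. \textbf{26}, 63 (2020)

\bibitem{BFP} Bento, G.C., Ferreira, O.P., Papa Quiroz, E.A.: An inexact proximal point method for variational inequality on Hadamard manifolds. arXiv:2103.02116 (2021)

\bibitem{BBY} Borwein, J.M., Burachik, R., Yao, L.: Monotone operators without enlargements. arXiv:1110.3102 (2011)

\bibitem{BH} Bridson, M.R., Haefliger, A.: Metric spaces of non-positive curvature. Springer, Berlin, 1999.

\bibitem{BI} Burachik, R.S., Iusem, A.N.: On non-enlargeable and fully enlargeable monotone operators. J. Convex Anal. \textbf{13}(3-4), 603--622 (2006)

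\bibitem{BIS} Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. \textbf{5}(2), 159--180 (1997)

\bibitem{CK} Criscitiello, C., Kim, J.: Horospherically convex optimization on Hadamard manifolds. Part I: Analysis and algorithms. arXiv:2505.16970 (2025)

\bibitem{DGK} Danciger, J., Gu\'eritaud, F., Kassel, F.: Geometry and topology of complete Lorentz spacetimes of constant curvature. arXiv:1306.2240 (2013)

\bibitem{GLLN} Goodwin, A., Lewis, A.S., L\'opez-Acedo, G., Nicolae, A.: Stochastic and incremental subgradient methods for convex optimization on Hadamard spaces. arXiv:2412.06730 (2024)

\bibitem{GK} Gu\'eritaud, F., Kassel, F.: Maximally stretched laminations on geometrically finite hyperbolic manifolds. arXiv:1307.0250 (2013)

\bibitem{HP} Hirsch, M.W., Pugh, C.C.: Smoothness of horocycle foliations. J. Differential Geom. \textbf{10}, 225--238 (1975)

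\bibitem{Hopf} Hopf, E.: Statistik der geod\"atischen Linien in Mannigfaltigkeiten negativer Kr\"ummung. Ber. Verh. S\"achs. Akad. Wiss. Leipzig \textbf{91}, 261--304 (1939)

\bibitem{LLM} Li, C., L\'opez, G., Mart\'{\i}n-M\'arquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. (2) \textbf{79}(3), 663--683 (2009)

\bibitem{Sakai} Sakai, T.: Riemannian geometry. American Mathematical Society, Providence, RI, 1996.

\bibitem{Sv} Svaiter, B.F.: Non-enlargeable operators and self-cancelling operators. arXiv:0807.1090 (2008)

\end{thebibliography}
\end{document}
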